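# Partial Cooperation on Collaborative Signal Temporal Logic Tasks: A Trichotomy for Prescribed Performance Control on Directed Acyclic Task Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the prescribed performance controller of Liu, Saoud and Dimarogonas, every agent works on its own signal temporal logic task and answers requests for help from the agents whose tasks depend on it. We determine what happens when requests are lost or rescaled, while each agent can still evaluate its own task. The agents are fully actuated, the task graph is directed acyclic, and each task has a nonzero gradient in its owner's state. The link weights switch within a finite set of patterns. A pattern is *balanced* if, on every undirected cycle, its forward and backward weights have equal products. Exactly three regimes occur.

1. If balance survives when different senders follow different patterns, the prescribed regions are kept with uniformly bounded inputs under arbitrary switching.
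2. If all patterns are balanced but this stronger property fails, the regions are kept under every dwell time $\tau>0$. The peak input is $O(\sqrt{\tau^{-1}\ln\tau^{-1}})$ as $\tau\to0$, and some tasks attain this rate.
3. If a pattern is unbalanced, the input blows up in finite time for some tasks.

Both negative results hold already for uncoupled planar integrators with concave quadratic predicates. In particular, losing one link can be fatal although losing all links permanently never is.

**Index Terms**—Multi-agent systems, signal temporal logic, prescribed performance control, link failures, switched systems, dwell time.

## I. Introduction

Teams of robots, vehicles and building controllers are often given tasks that no member controls alone. Signal temporal logic (STL) [2] expresses such tasks with explicit deadlines, and its robust semantics [3] measures how well they are met. Prescribed performance control (PPC) [4] turns a fragment of STL into closed-form feedback by confining each robustness function to a prescribed region [5], [6].

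Liu, Saoud and Dimarogonas [1] extended this approach to dynamically coupled agents with distinct collaborative tasks, provided that the task dependency graph is directed acyclic. In their controller, the input of an agent has one term for its own task and one term for every other task in which it takes part. We call the latter terms *requests*, because the owner of a task has the data to compute them and can send them to the other participants. The analysis in [1] uses every request, at full strength and at all times.

This paper asks which departures from full cooperation the controller tolerates. One might expect that any help is at least as safe as none. This is false. There is a three-agent system that keeps its prescribed regions with all requests and with no requests, but fails when a single request is lost. Alternating between all requests and none can also be harmful, even on graphs where every constant intermediate level of cooperation is safe.

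We give the complete worst-case answer, for every directed acyclic task graph and every finite set of link patterns. Throughout, the agents are fully actuated, each can evaluate its own task, and each task has a nonzero gradient in its owner's state.

**Related work:** Mismatch between task and communication graphs has been treated by changing the tasks or by adding estimators. The method of [7] rewrites tasks to fit a communication graph, and [8] gives a sampled-data barrier controller for pairwise tasks on trees. The closest recent results are those of Zaccherini, Liu and Dimarogonas. In [9], multi-hop observers supply missing states for STL tasks over a fixed connected network. In [10], such observers are extended to switching networks under a sufficient lower bound on the dwell time. Agents that do not comply with safety requests are considered in [11], for a different scheme based on barrier functions. The observers in [9], [10] deal with missing *states*, which our model does not cover. For missing *requests* we obtain necessary and sufficient conditions, without a connectivity assumption.

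Several of our tools come from other fields. For positive weights, balance is Kolmogorov's cycle criterion [12], and it makes the controller a weighted potential scheme in the sense of [13]. See [14] for potential structures in directed network games. Our lower bound borrows its mechanism from stochastic pumps, in which alternating between reversible Markov chains creates a circulation [15], [16]. Our upper bound uses positive linear functionals at corners, as in the completely-$\mathcal S$ condition for oblique reflection [17], [18]. We find these functionals by a separation argument of the kind used for sets of P-matrices [19].

The paper makes three contributions.

- *On fixed patterns:* The controller works for all admissible tasks and dynamics if and only if the pattern is balanced. The full cooperation of [1] is one such pattern.
- *On switching patterns:* We characterize the sets of patterns for which the input stays uniformly bounded under arbitrary switching. For every other set of balanced patterns, we find the exact worst-case order of the peak input as the dwell time tends to zero.
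- *On failure models:* We identify the task graphs that tolerate network-wide blackouts, mute senders, deaf receivers and independent link failures. We also show that clipping the requests restores the guarantee on every directed acyclic graph.

## II. Preliminaries and Problem Formulation

**Notation:** The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and the $j$th unit vector is $\chi_j$. The gradient with respect to $x_i$ is $\nabla_i$, and $\operatorname{conv}$ denotes the convex hull. For $0<r<1$ we write
$$\ell(r)=\frac{\ln(1/r)}{r}.$$
This function is decreasing.

### A. Agents and tasks

Consider agents $i\in I=\{1,\dots,N\}$ with dynamics
$$\dot x_i=f_i(t,x)+g_i(x_i)u_i,\qquad x=[x_1;\dots;x_N].\tag{1}$$
The drift $f_i$ is unknown to the controller. It may contain disturbances and dynamical couplings of any topology.

**Assumption 1.** Each $f_i$ is continuous, locally Lipschitz in $x$, and bounded uniformly in $t$ on compact sets of states. Each $g_i$ is locally Lipschitz, and $\Theta_i=g_ig_i^\top$ is positive definite.

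Agent $j$ owns a task $\phi_j$ of the form $G_{[a,b]}\psi_j$, $F_{[a,b]}\psi_j$ or $F_{[a,b]}G_{[a',b']}\psi_j$, where $\psi_j$ is a non-temporal formula with continuous robustness function $\rho_j(x)$. The task graph $\mathcal G=(I,E)$ has no self-loops, and $\rho_j$ depends only on the states of the agents in
$$I_j=\{j\}\cup\{i:(j,i)\in E\}.$$
We call $j$ the *tail* and $i$ the *head* of the edge $(j,i)$.

**Assumption 2.** The graph $\mathcal G$ has no directed cycle.

Let $\gamma_j(t)=(\gamma_j^0-\gamma_j^\infty)\exp(-l_jt)+\gamma_j^\infty$, with $\gamma_j^0\ge\gamma_j^\infty>0$ and $l_j\ge0$. The prescribed region for task $j$ is $\rho_j^{\max}-\gamma_j(t)<\rho_j<\rho_j^{\max}$. The gaps to its two walls and the overall *margin* are
$$z_j^+=\rho_j-\rho_j^{\max}+\gamma_j,\qquad z_j^-=\rho_j^{\max}-\rho_j,\qquad m=\min_{j,\pm}z_j^\pm .$$
Let $\mathcal F(t)$ be the set of states with $m>0$. The global contract of [1] requires $x(t)\in\mathcal F(t)$ for all $t\ge0$. With the parameter choices of [1], [5], it implies that $\bigwedge_j\phi_j$ is satisfied.

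**Assumption 3.** The set
$$K=\{x:\rho_j^{\max}-\gamma_j^0\le\rho_j(x)\le\rho_j^{\max}\text{ for all }j\}$$
is compact. Each $\rho_j$ is $C^2$ near $K$, and $\nabla_j\rho_j\ne0$ on $K$. The initial state lies in $\mathcal F(0)$.

An *instance* on $\mathcal G$ is a choice of dynamics, robustness functions, prescribed regions and initial state that satisfies Assumptions 1 and 3. It is *elementary* if:

- $\dot x_i=u_i\in\mathbb R^2$ for all $i$;
- all prescribed regions are $1<\rho_j<2$;
- each $\rho_j$ is a strictly concave quadratic in $(x_i)_{i\in I_j}$ whose maximum exceeds $2$.

**Remark 4.** Compactness of $K$ follows from the well-posedness hypothesis of [1], and $\nabla_j\rho_j\neq0$ is assumed there too. The latter is a genuine hypothesis: concavity and $\rho_j^{\max}<\sup\rho_j$ only make the full gradient nonzero. Our positive results do not use concavity. Our negative results use elementary instances, which meet the concavity and well-posedness requirements of [1].

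### B. Partial cooperation

The PPC gain of task $j$ is
$$\lambda_j=\frac{\gamma_j}{z_j^+z_j^-}\ln\frac{z_j^-}{z_j^+},\tag{2}$$
which is $-\mathcal J_j\epsilon_j$ in the notation of [1]. For $(j,i)\in E$, the request from $j$ to $i$ is the vector $\lambda_j\nabla_i\rho_j$. A *pattern* $w\in\mathbb R_{\ge0}^E$ specifies the weight with which each request is applied:
$$u_i=g_i(x_i)^\top\Big(\lambda_i\nabla_i\rho_i+\sum_{j:(j,i)\in E}w_{ji}\,\lambda_j\nabla_i\rho_j\Big).\tag{3}$$
For $w=\mathbf 1$, this is exactly the controller of [1]. We use the convention $w_{ii}=1$.

**Remark 5.** A zero weight models a lost message or an agent that declines to help. Other weights model attenuation or priorities. Agent $j$ is always assumed to know the states in $I_j$, for example through onboard sensing.

### C. Problem statement

Let $\mathcal W$ be a finite nonempty set of patterns. A *switching signal* is a piecewise constant map $w:\mathbb R_{\ge0}\to\mathcal W$ with finitely many switches in each bounded interval. It has *dwell time* $\tau$ if every interval of constancy, including the first, has length at least $\tau$.

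For a given instance, the *peak input* $U(\tau)$ is the supremum of $\|u(t)\|$ over all signals with dwell time $\tau$ and over the maximal interval on which the solution of (1)–(3) exists in $\mathcal F(t)$. If $U(\tau)<\infty$, all these solutions are complete and satisfy the global contract (Appendix A).

**Problem 6.** Given $\mathcal G$ and $\mathcal W$, decide whether $U(\tau)$ is finite for every instance, and determine its worst-case growth as $\tau\to0$.

Section III introduces the graph conditions. Section IV solves Problem 6, and Section V gives two examples.

## III. Balanced Patterns and Splices

From now on, a *cycle* is a simple cycle of the undirected graph underlying $\mathcal G$. Assumption 2 allows such cycles. After choosing a direction of travel around a cycle $C$, let $C^+$ be the edges that point forward and $C^-$ those that point backward. Both sets are nonempty.

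**Definition 7** (Balance). A pattern $w$ is *balanced on $C$* if
$$\prod_{e\in C^+}w_e=\prod_{e\in C^-}w_e.\tag{4}$$
It is *balanced* if (4) holds on every cycle.

**Definition 8** (Splice). *Row $j$* of a pattern $w$ is the vector $(w_{ji})_{(j,i)\in E}$ of weights on the requests sent by $j$. A *splice* of $\mathcal W$ is a pattern whose row $j$, for each $j$, is row $j$ of some member of $\mathcal W$. Different rows may come from different members.

Every member of $\mathcal W$ is a splice. Other splices never occur in the closed loop, but they turn out to decide its behavior under fast switching.

**Example 9.** Let $E=\{(1,2),(1,3),(2,4),(3,4)\}$. Balance means $w_{12}w_{24}=w_{13}w_{34}$. For $\mathcal W=\{0,\mathbf 1\}$, every point of $\operatorname{conv}\mathcal W$ is balanced. The splice that takes row $2$ from $0$ and the other rows from $\mathbf 1$ is not.

The *coalitions* of a pattern are the connected components of the undirected graph on $I$ formed by its edges of positive weight. The next result describes a balanced pattern as a cascade of coalitions, each of which agrees on the relative importance $\alpha_j$ of its members' tasks.

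**Proposition 10.** *Let Assumption 2 hold.*

*(a) A pattern $w$ is balanced if and only if both of the following hold:*

- *there is $\alpha\in\mathbb R_{>0}^N$ with $w_{ji}=\alpha_j/\alpha_i$ whenever $w_{ji}>0$;*
- *the coalitions can be ordered so that every edge of weight zero leads to a strictly later coalition.*

*(b) If every splice of $\mathcal W$ is balanced, then so is every splice of $\operatorname{conv}\mathcal W$.*

*(c) Let $\bar w$ be the average of $\mathcal W$. Every splice of $\mathcal W$ is balanced if and only if, for each $j\in I$ and $w\in\mathcal W$, replacing row $j$ of $\bar w$ by row $j$ of $w$ gives a balanced pattern.*

*Proof:* See Appendix B. ∎

By (a), balance can be tested with $O(N+|E|)$ arithmetic operations. By (c), $N|\mathcal W|$ such tests cover all splices.

## IV. Closed-Loop Behavior Under Partial Cooperation

We first show that balanced splices give a uniform margin. We then show how an unbalanced splice can be used to destroy the margin. Together these results give the main theorem.

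### A. Balanced splices preserve the margin

The proof in [1] relies on one potential function for a whole cluster. Different balanced patterns have different potentials, so we use a family of barriers, one for each corner of the prescribed regions. This also gives a rate at which small margins recover.

**Proposition 11.** *Let Assumption 2 hold, and let every splice of $\mathcal W$ be balanced. For every instance there are $c_0,r_*\in(0,1)$ with the following property. Every solution that stays in $\mathcal F(t)$ on an interval $[t_0,t_1]$, under any switching signal, satisfies*
$$m(t)\ge c_0\,r(t),\qquad t\in[t_0,t_1].\tag{5}$$
*Here $r(t_0)=\min\{m(t_0),r_*\}$, and $\dot r=\ell(r)$ until $r$ reaches $r_*$, after which $r$ is constant. The constants do not depend on the initial state, and they depend on the drift only through a bound on its norm on $K$.*

*Proof:* See Appendix B. ∎

### B. Unbalanced splices create pumps

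Let $C$ be a cycle with vertex set $S$, and let $b_e>0$ for $e\in C$. Consider the *ring system*
$$\zeta'=\sum_{e=(j,i)\in C}J_e\,(\chi_j-\chi_i),\qquad J_e=b_e\Big(\frac{w_e}{\zeta_j}-\frac1{\zeta_i}\Big),\tag{6}$$
on the simplex $\Delta=\{\zeta\in\mathbb R_{>0}^S:\mathbf 1^\top\zeta=1\}$. It models tasks that compete for a small, fixed total gap. The current $J_e$ is the rate at which agent $i$ gives up its own gap to enlarge that of task $j$.

**Definition 12** (Pump). A set of patterns *pumps* $C$ if there are parameters $b_e>0$, an edge $e_0\in C$, a nonempty compact set $Q\subset\Delta$, and a piecewise constant signal $w^\circ$ on some interval $[0,T]$ with values in that set, such that:

- every solution of (6) that starts in $Q$ exists on $[0,T]$ and ends in the interior of $Q$ relative to $\Delta$;
- $\int_0^TJ_{e_0}$ is nonzero and has the same sign for all these solutions.

**Proposition 13.** *Let Assumption 2 hold. If some splice of $\mathcal W$ is unbalanced on $C$, then $\mathcal W$ pumps $C$.*

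*Proof:* See Appendix B. ∎

A pump circulates the gap around the cycle. If the tasks are tilted so that a little is lost at each passage through $e_0$, the total gap shrinks geometrically.

**Proposition 14.** *Let Assumption 2 hold, and let $\mathcal W$ pump a cycle with the signal $w^\circ$. There are an elementary instance on $\mathcal G$, a constant $\nu<1$, and numbers $\delta_n\in(0,1)$ with $\delta_{n+1}\le\nu\delta_n$, such that the following holds. Apply $w^\circ$ in consecutive rounds $n=0,1,\dots$, with its time axis multiplied by*
$$d_n=\delta_n/\ell(\delta_n)$$
*in round $n$. Then the closed-loop solution exists through every round, and $m\le\delta_n$ at the start of round $n$.*

*Proof:* See Appendix B. ∎

### C. The trichotomy

We can now state the solution of Problem 6.

**Theorem 15.** *Let $\mathcal G$ satisfy Assumption 2, let $\mathcal W$ be a finite nonempty set of patterns, and let the agents apply (3). Exactly one of the following cases occurs.*

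*(i) Every splice of $\mathcal W$ is balanced. Then every instance satisfies the global contract under every switching signal, and*
$$\sup_{\tau>0}U(\tau)<\infty .$$

*(ii) Every member of $\mathcal W$ is balanced, but some splice is not. Then every instance satisfies the global contract under every switching signal, $U(\tau)<\infty$ for all $\tau>0$, and*
$$U(\tau)=O\Big(\sqrt{\tau^{-1}\ln\tau^{-1}}\Big)\quad\text{as }\tau\to0 .$$
*Moreover, there are an elementary instance and $c>0$ such that $U(\tau)\ge c\sqrt{\tau^{-1}\ln\tau^{-1}}$ for all sufficiently small $\tau$.*

*(iii) Some $w\in\mathcal W$ is unbalanced. Then there is an elementary instance in which, under the constant pattern $w$, the margin tends to zero and the input becomes unbounded in finite time.*

*Proof:* See Appendix B. ∎

**Remark 16.** The constants in the upper bounds depend on the instance. The negative statements assert the existence of bad instances, and ours start near the boundary of the prescribed regions. A particular instance may work under an unbalanced pattern. Example 9 shows that case (ii) cannot be detected by checking constant patterns and their time averages.

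### D. Failure models and a repair

Call $\mathcal G$ a *forest* if it has no cycles, and *graded* if $|C^+|=|C^-|$ on every cycle. Call it *alternating* if forward and backward edges alternate around every cycle. Forests are alternating, and alternating graphs are graded. A graph in which followers depend only on leaders, and leaders on nobody, is alternating.

**Corollary 17.** *Under Assumption 2, the following failure models fall into the indicated cases of Theorem 15. Here $\theta$ ranges over $\{0,1\}^N$.*

| Failure model | Patterns | Case (i) holds if and only if | Otherwise |
|---|---|---|---|
| No requests | $0$ | always | — |
| Common gain $c>0$, $c\neq1$ | $c\mathbf 1$ | $\mathcal G$ is graded | (iii) |
| Network-wide blackouts | $0,\ \mathbf 1$ | $\mathcal G$ is alternating | (ii) |
| Mute senders | $w_{ji}=\theta_j$ | $\mathcal G$ is alternating | (iii) |
| Deaf receivers | $w_{ji}=\theta_i$ | $\mathcal G$ is a forest | (ii) if $\mathcal G$ is alternating, else (iii) |
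| Independent link failures | $\{0,1\}^E$ | $\mathcal G$ is a forest | (iii) |

*Proof:* See Appendix B. ∎

For a fixed set of dead links, balance says that every cycle containing a dead link contains dead links in both directions. If live links are drawn undirected and dead links directed, this is the defining property of a chain graph [20].

The failures above need unbounded requests, which suggests a simple repair.

**Corollary 18.** *Let Assumption 2 hold. In (3), replace each request by its projection onto a ball of fixed radius about the origin, and leave the term $\lambda_i\nabla_i\rho_i$ unchanged. Then, for every finite $\mathcal W$, every instance satisfies the global contract, with an input bound that is uniform over all switching signals.*

*Proof:* See Appendix B. ∎

The clipped law agrees with (3) while the requests stay inside the ball.

## V. Case Study

Both examples use scalar agents and affine robustness functions $\rho_j=1+z_j$ with prescribed regions $0<z_j<1$. Then
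$$\lambda_j=\frac{1}{z_j(1-z_j)}\ln\frac{1-z_j}{z_j}.$$

### A. One lost link in a triangle

Let $E=\{(1,2),(1,3),(2,3)\}$, which is the task graph of the first robot cluster in [1]. Take $\dot x_i=u_i$ and
$$z_1=x_1-2x_2-6x_3,\qquad z_2=x_2+x_3,\qquad z_3=x_3 .$$
By Theorem 15, the contract holds from every state in $\mathcal F(0)$ if $w=\mathbf 1$, and also if $w=0$.

Now drop only the request from agent 1 to agent 3. Then $u=[\lambda_1;\,\lambda_2-2\lambda_1;\,\lambda_3+\lambda_2]$. For $y=z_1+3z_2$ we obtain
$$\dot y=-\lambda_1-2\lambda_2-3\lambda_3,\qquad \dot y+\dot z_3=-\lambda_1-\lambda_2-2\lambda_3 .$$
On the part of $\mathcal F$ where $y<0.3$ and $y+z_3<0.7$, we have $\lambda_1>0$, $\lambda_2>24$ and $\lambda_3>-4.1$. Both derivatives are negative there, so a solution that starts in this set stays in it for as long as it exists. Moreover, $\dot y<-35$. Since $y>0$ in $\mathcal F$, the solution ceases to exist before $t=0.01$. One such initial state is $z=(0.1,0.05,0.4)$.

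### B. What cooperation saves on a chain

Dropping all requests is always safe, but it can be very expensive. Let
$$z_j=\tfrac12+x_j-3x_{j+1}\quad(j<N),\qquad z_N=\tfrac12+x_N,$$
with $N\ge2$. Take $\dot x_i=u_i$ for $i<N$, $\dot x_N=13+u_N$, and $x(0)=0$. The task graph is a path, so every $\mathcal W$ falls into case (i).

For $w=\mathbf 1$ we have $u=-\nabla V$, where $V=\frac12\sum_j\ln^2\frac{z_j}{1-z_j}$. Hence $\dot V\le\frac12(169-\|u\|^2)$. Since $V\geq0$ and $V=0$ initially,
$$\int_0^{1/3}\|u\|^2dt\le\frac{169}{3}\quad\text{for every }N .$$

For $w=0$ we have $\dot x_N\ge13-\frac{36}{5}\ln5>1$ while $x_N\le\frac13$. Thus $x_N=\frac13$ at some time $t\le\frac13$. The inequality $z_j>0$ reads $x_j-\frac14>3(x_{j+1}-\frac14)$, so $x_1>3^{N-1}/12$ at that time. By the Cauchy–Schwarz inequality,
$$\int_0^{1/3}\|u\|^2dt\ge\frac{9^{N-1}}{48}.$$

## VI. Conclusions

We classified the worst-case behavior of the collaborative PPC law of [1] under lost or rescaled requests, for fully actuated agents on directed acyclic task graphs. Balance of the individual patterns decides whether the global contract holds for all instances. Balance of their splices decides whether the input bound is independent of the switching rate. When only the first condition holds, the worst-case peak input has order $\sqrt{\tau^{-1}\ln\tau^{-1}}$. The analysis does not cover delayed requests or the loss of the state measurements that an agent needs for its own task.

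## Appendix

### A. Estimates on the gains

We identify the signs $\pm$ with $\pm1$. For $\sigma=\pm1$ and $z=z_j^\sigma$, equation (2) gives
$$\sigma\lambda_j=\frac{\gamma_j}{z(\gamma_j-z)}\ln\frac{\gamma_j-z}{z}.$$
This function is decreasing in $z\in(0,\gamma_j)$ and odd about $\gamma_j/2$. It is asymptotic to $\ell(z)$ as $z\to0$, uniformly for $\gamma_j\in[\gamma_j^\infty,\gamma_j^0]$. Hence there is $r_0\in(0,1/32]$ such that, for $0<r\le r_0$,
$$z_j^\sigma\le r\ \Rightarrow\ \sigma\lambda_j\ge\tfrac12\ell(r),\qquad\quad \min\{z_j^+,z_j^-\}\ge r\ \Rightarrow\ |\lambda_j|\le2\ell(r).\tag{7}$$

For $\mu\in\mathbb R^N$, define $p_i(\mu)$ and the matrix $R=R(x,w)$ by
$$p_i(\mu)=\sum_{j:\,i\in I_j}w_{ji}\,\mu_j\nabla_i\rho_j,\qquad (R\mu)_k=\sum_{i\in I_k}\nabla_i\rho_k^\top\Theta_i\,p_i(\mu).\tag{8}$$
Then $u_i=g_i^\top p_i(\lambda)$. Along solutions in $\mathcal F(t)\subset K$,
$$\dot z_k^\sigma=\sigma(R\lambda)_k+O(1),\qquad\|\dot x\|=O(1+\|\lambda\|).\tag{9}$$
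Column $j$ of $R$ depends on $w$ only through row $j$, and this dependence is affine.

If $\mu\ne0$, Assumption 2 provides an index $i$ in the support of $\mu$ with no incoming edge from that support. For this index,
$$p_i(\mu)=\mu_i\nabla_i\rho_i\ne0.\tag{10}$$
Since $g_i^\top$ is injective, so is the linear map $\lambda\mapsto u$. By compactness of $K\times\mathcal W$, there is $c_1\ge1$ with
$$c_1^{-1}\|\lambda\|\le\|u\|\le c_1\|\lambda\|.\tag{11}$$
By (7) and (11), the input is bounded exactly when the margin is bounded away from zero. A maximal solution can end in finite time only if its margin tends to zero.

### B. Proofs of the results in the main text

**Proof of Proposition 10.** (a) Weights of the form $w_{ji}=\alpha_j/\alpha_i$ satisfy (4), because the ratios telescope around a cycle.

Let $w$ be balanced. Define $\alpha$ along a spanning tree of positive edges in each coalition. Every other positive edge closes a cycle with that tree, and (4) shows that it also has weight $\alpha_j/\alpha_i$.

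Next contract the coalitions. Suppose that the zero edges form a loop or a simple directed cycle in the contracted graph. Join their endpoints by simple paths of positive edges inside the coalitions. This gives a cycle of $\mathcal G$ that contains zero edges, all pointing the same way, which contradicts (4). So the contracted graph has a topological order.

Conversely, assume the two conditions. A cycle of positive edges is balanced by telescoping. A cycle that contains a zero edge must return to its starting coalition, so it contains zero edges in both directions. Both sides of (4) then vanish.

(b) Each vertex is the tail of at most one edge of $C^+$ and at most one edge of $C^-$. The difference of the two sides of (4) is therefore affine in each row separately. The claim follows by taking convex combinations one row at a time.

(c) Necessity follows from (b). For sufficiency, averaging the tests for one fixed $j$ shows that $\bar w$ is balanced. Fix a cycle $C$ and a splice $\hat w$.

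If $\bar w$ vanishes on an edge of $C$, it vanishes on an edge of each of $C^+$ and $C^-$, and so does $\hat w$. Otherwise write $\prod_{e\in C^\pm}\hat w_e/\bar w_e=\prod_jA_j^\pm$, where $A_j^\pm$ is the factor contributed by row $j$. The test for row $j$ gives $A_j^+=A_j^-$. In both cases $\hat w$ is balanced on $C$. ∎

**Proof of Proposition 11.**

*Step 1: Balanced patterns do not reverse signs.* We claim that, for balanced $w$, $x\in K$ and $\mu\ne0$,
$$\mu_k\,(R(x,w)\mu)_k>0\quad\text{for some }k.\tag{12}$$
Take $\alpha$ and the order from Proposition 10(a). Let $H$ be the last coalition that meets the support of $\mu$.

Only indices in the coalition of $i$ contribute to $p_i=p_i(\mu)$. Hence $p_i=0$ in all coalitions after $H$. For $k\in H$, the set $I_k$ lies in $H$ and the later coalitions. All edges inside $H$ are positive, so $\alpha_ip_i=\sum_{j\in H}\alpha_j\mu_j\nabla_i\rho_j$ for $i\in H$. Therefore
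$$\sum_{k\in H}\alpha_k\mu_k(R\mu)_k=\sum_{i\in H}\alpha_i\,p_i^\top\Theta_ip_i .$$
The right-hand side is positive by (10), applied to the restriction of $\mu$ to $H$. This proves (12).

*Step 2: One functional for each corner.* A *corner* is a nonzero vector $\sigma\in\{-1,0,1\}^N$. Let $S$ be its support. Fix $x\in K$, and consider the finitely many vectors
$$q^{j,w}=\big(\sigma_kR_{kj}(x,w)\sigma_j\big)_{k\in S},\qquad j\in S,\ w\in\mathcal W .$$
Suppose that a convex combination $\sum\pi_{j,w}q^{j,w}$ is componentwise nonpositive. Set $\mu_j=\sigma_j\sum_w\pi_{j,w}$ on $S$ and $\mu_j=0$ elsewhere. When $\mu_j\ne0$, let row $j$ of $\hat w$ be row $j$ of $\sum_w\pi_{j,w}w/|\mu_j|$. Take the other rows from any member of $\mathcal W$.

The convex combination then equals $(\sigma_k(R(x,\hat w)\mu)_k)_{k\in S}$. Hence $\mu_k(R(x,\hat w)\mu)_k\le0$ for every $k$. But $\hat w$ is balanced by Proposition 10(b), which contradicts (12).

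The convex hull of the $q^{j,w}$ can thus be strictly separated from the nonpositive orthant. This gives $v\ge0$ with $v^\top q^{j,w}>0$ for all $j$ and $w$. After a perturbation and a rescaling, all $v_k>1$ and all $v^\top q^{j,w}>1$.

These inequalities persist near $x$ and are convex in $v$. A finite smooth partition of unity therefore yields smooth maps $v^\sigma$, defined near $K$, and a constant $L\geq1$ such that on $K$
$$1\le v_k^\sigma\le L,\qquad\sum_{k\in S}v_k^\sigma\,\sigma_kR_{kj}(x,w)\,\sigma_j\ge1\quad(j\in S,\ w\in\mathcal W).\tag{13}$$
Define the barrier
$$B_\sigma=\sum_{k\in S}v^\sigma_k(x)\,z_k^{\sigma_k}.$$

*Step 3: Growth of a barrier.* Let $P\ge10$ and $0<h\le r_0/P$. Suppose that
$$z_k^{\sigma_k}\le2h\quad(k\in S),\qquad z_j^\pm\ge Ph\quad(j\notin S).\tag{14}$$
By (7), $\sigma_k\lambda_k>0$ for $k\in S$. Since $h\le1/32$,
$$\Lambda:=\sum_{k\in S}|\lambda_k|\ge\tfrac12\ell(2h)\ge\tfrac15\ell(h).$$
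For $j\notin S$, we have $|\lambda_j|\le2\ell(Ph)\le10\Lambda/P$. By (9) and (13),
$$\dot B_\sigma\ge\Lambda-c\,(1+\Lambda/P)-c\,h\,(1+\Lambda).$$
The last term accounts for the derivative of $v^\sigma(x)$. The constant $c$ does not depend on $P$, $h$, $\sigma$ or the signal.

Fix $P=\max\{10,4c\}$. Then choose $r_*\le r_0$ so small that $c+cr_*(1+\Lambda)\le\Lambda/4$ for all $\Lambda\ge\ell(r_*)/5$. With these choices, (14) and $h\le r_*/P$ imply
$$\dot B_\sigma\ge\Lambda/2\ge\ell(h)/10.\tag{15}$$

*Step 4: Nested thresholds.* Let
$$\kappa=\frac1{L(P+2)},\qquad h_s(t)=\kappa^{N+1-s}\,r(t),\quad s=1,\dots,N .$$
We claim that $B_\sigma>h_{|S|}$ on $[t_0,t_1]$ for every corner. This holds at $t_0$, where $B_\sigma\ge m\ge r$.

Suppose that it first fails at time $t^*$, for a corner $\sigma$ with $|S|=s$. Put $h=h_s(t^*)\le r_*/P$. At $t^*$ we have $\sum_{k\in S}z_k^{\sigma_k}\le B_\sigma=h$. For $j\notin S$, extend $\sigma$ to a corner $\sigma'$ by giving $j$ either sign. At $t^*$,
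$$L(P+2)h=h_{s+1}\le B_{\sigma'}\le L(h+z_j^\pm),$$
so $z_j^\pm\ge(P+1)h$.

By continuity, (14) and $r\ge h$ hold on a short interval ending at $t^*$. Almost everywhere on this interval, (15) holds and
$$\dot h_s\le\kappa\,\ell(r)\le\kappa\,\ell(h)<\ell(h)/10 .$$
So $B_\sigma-h_s$ is increasing there. This is impossible, because it is positive before $t^*$ and zero at $t^*$.

The corners with $|S|=1$ now give (5) with $c_0=\kappa^N/L$. The drift entered only through the bounds in (9). ∎

**Proof of Proposition 13.** We first show that $\operatorname{conv}\mathcal W$ pumps $C$, distinguishing two cases.

*Case 1: Some $w\in\operatorname{conv}\mathcal W$ is unbalanced on $C$.* Hold $w$ constant and take all $b_e=1$. System (6) becomes $\zeta'=-A\zeta^{-1}$, with the inverse taken componentwise. Here $A$ is the generator, acting on column vectors, of a Markov chain on $S$. For each $e=(j,i)\in C$, this chain jumps from $j$ to $i$ at rate $w_e$ and from $i$ to $j$ at rate $1$.

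At least one side of (4) is positive, so the chain can travel around $C$ in one direction. It is therefore irreducible and has a positive stationary vector $\pi$. The point $\zeta^*\in\Delta$ proportional to $\pi^{-1}$ is an equilibrium.

The Jacobian at $\zeta^*$ is $A\operatorname{diag}(\zeta^*)^{-2}$. This is again an irreducible generator, so it is Hurwitz on the subspace $\mathbf 1^\perp$. Thus $\zeta^*$ is exponentially stable within $\Delta$.

If all currents vanished at $\zeta^*$, we would have $w_{ji}=\zeta_j^*/\zeta_i^*$ on $C$, and $w$ would be balanced on $C$. So $J_{e_0}(\zeta^*)\ne0$ for some $e_0$. Take $T=1$, and let $Q$ be a small sublevel set of a quadratic Lyapunov function at $\zeta^*$.

*Case 2: All of $\operatorname{conv}\mathcal W$ is balanced on $C$.* The unbalanced splice is positive on all of $C^+$ or on all of $C^-$. The average $w^0=\bar w$ is positive on the same edges. Being balanced on $C$, it is positive on all of $C$.

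For $w\in\mathcal W$, let $w^1=(w^0+w)/2$. Both $w^0$ and $w^1$ are positive and balanced on $C$. Hence there are $\alpha^0,\alpha^1\in\Delta$ with
$$w^k_{ji}=\alpha_j^k/\alpha_i^k,\qquad (j,i)\in C,\quad k=0,1 .$$
Put $\theta_i=\alpha_i^1/\alpha_i^0$.

We claim that, for some $w\in\mathcal W$, the vector $\theta$ is not constant on the heads of the edges of $C$. Suppose instead that, for each $w$, it takes a common value $\theta_*$ there. Then
$$w_{ji}=(2\theta_j/\theta_*-1)\,w^0_{ji},\qquad (j,i)\in C .$$
The factor depends only on the tail $j$, and it equals $1$ if $j$ is also a head. A vertex of $C$ that is not a head is the tail of one edge in $C^+$ and one in $C^-$. So every splice is balanced on $C$, contrary to the hypothesis. Fix a $w$ as in the claim.

For $e=(j,i)\in C$, let $\omega_e^k=\alpha_i^k/b_e$, and let $s_e=\pm1$ according as $e\in C^\pm$. Under the pattern $w^k$,
$$\omega_e^kJ_e=\frac{\alpha_j^k}{\zeta_j}-\frac{\alpha_i^k}{\zeta_i},\qquad\text{and hence}\qquad\sum_{e\in C}s_e\,\omega_e^kJ_e=0.\tag{16}$$
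The function $-\sum_j\alpha_j^k\ln\zeta_j$ is proper on $\Delta$ and is minimized at $\alpha^k$. Its derivative along (6) is $-\sum_e\omega_e^kJ_e^2$, which vanishes only at $\alpha^k$. So all solutions converge to $\alpha^k$, uniformly on compact sets of initial states.

We now compute the integrated currents. For $y\in\mathbb R^C$, set
$$Dy=\sum_{e=(j,i)\in C}s_ey_e(\chi_j-\chi_i),\qquad\langle y\rangle_k=\frac{\sum_e\omega^k_ey_e}{\sum_e\omega^k_e}.$$
The map $D$ has kernel $\mathbb R\mathbf 1$ and range $\mathbf 1^\perp$. Suppose that the state moves from $\zeta$ to $\tilde\zeta$ under $w^k$, and let $y_e=s_e\int J_e$. By (6) and (16), $Dy=\tilde\zeta-\zeta$ and $\langle y\rangle_k=0$. These equations determine $y=L_k(\tilde\zeta-\zeta)$ for a linear map $L_k$.

Choose $\xi$ with $D\xi=\alpha^1-\alpha^0$. A round trip between the two equilibria carries the integrated current
$$L_1(\alpha^1-\alpha^0)+L_0(\alpha^0-\alpha^1)=\big(\langle\xi\rangle_0-\langle\xi\rangle_1\big)\mathbf 1.\tag{17}$$
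Write $\theta_e$ for the value of $\theta$ at the head of $e$. Since $\omega_e^1=\theta_e\omega_e^0$,
$$\langle\xi\rangle_1-\langle\xi\rangle_0=\frac{\sum_{\{e,e'\}}\omega^0_e\,\omega^0_{e'}(\theta_e-\theta_{e'})(\xi_e-\xi_{e'})}{\big(\sum_e\omega_e^0\big)\big(\sum_e\omega_e^1\big)},\tag{18}$$
where the sum runs over unordered pairs of edges.

Neither $(\theta_e)$ nor $(\xi_e)$ is constant, the latter because $\alpha^1\ne\alpha^0$. So some pair of edges differs in both. Indeed, take $e,e'$ with $\theta_e\neq\theta_{e'}$. If $\xi_e=\xi_{e'}$, any edge with another value of $\xi$ forms such a pair with $e$ or with $e'$.

The numerator in (18) is therefore a nonzero polynomial in $\omega^0$. By choosing $b$ we can make $\omega^0$ any positive vector, without changing $\theta$ or $\xi$. We choose it so that (17) is nonzero.

Let $Q$ be a closed ball in $\Delta$ about $\alpha^0$. Apply $w^1$ and then $w^0$, each for time $T/2$. As $T\to\infty$, uniformly over initial states $q\in Q$, the final state tends to $\alpha^0$ and the integrated current tends to
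$$L_1(\alpha^1-q)+L_0(\alpha^0-\alpha^1).$$
Taking first $Q$ small and then $T$ large gives a pump, with any edge as $e_0$.

*Passage from $\operatorname{conv}\mathcal W$ to $\mathcal W$.* Replace each convex combination by rapid periodic switching among the members of $\mathcal W$, with the corresponding fractions of time. System (6), with $\int J_{e_0}$ appended as a state, is smooth in the state and affine in $w$. By periodic averaging on a finite interval [21, Sec. 10.4], its solutions converge to the averaged ones as the period tends to zero, uniformly over $Q$. Both conditions in Definition 12 are strict and $Q$ is compact, so they hold for a sufficiently short period. ∎

**Proof of Proposition 14.** Let $C,S,b,e_0,Q,T$ be the data of the pump. In this proof, a *head* is a head of some edge of $C$.

*Step 1: A ring that leaks.* For $e\in C$, choose unit vectors $n_e\in\mathbb R^2$ so that two edges with the same head receive orthogonal vectors. For $\varepsilon\ne0$, put $\vartheta_{e_0}=1+\varepsilon$, and put $\vartheta_e=1$ on the other edges of $C$. Define $a_{ji}\in\mathbb R^2$ as follows:

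- $a_{ji}=\vartheta_e\sqrt{b_e}\,n_e$ for $e=(j,i)\in C$, and $a_{ji}=0$ for $(j,i)\in E\setminus C$;
- $a_{ii}=-\sum_e\sqrt{b_e}\,n_e$ if $i$ is a head, summed over the edges of $C$ with head $i$;
- $a_{ii}=[\varepsilon;0]$ for every other $i\in I$.

All $a_{ii}$ are nonzero. In (8), insert $\nabla_i\rho_j=a_{ji}$, the identity for $\Theta_i$, and the vector $\mu$ equal to $1/\zeta_j$ on $S$ and to zero elsewhere. For $k\in S$, the equation $\zeta_k'=(R\mu)_k$ reads
$$\zeta_k'=\sum_{e=(k,i)\in C}\vartheta_eJ^\varepsilon_e-\sum_{e=(j,k)\in C}J_e^\varepsilon+\frac{\varepsilon^2\iota_k}{\zeta_k}.\tag{19}$$
Here $J_e^\varepsilon=b_e(\vartheta_ew_e/\zeta_j-1/\zeta_i)$ for $e=(j,i)$, and $\iota_k$ is $0$ for heads and $1$ otherwise.

At $\varepsilon=0$, this is (6). Summing (19) over $k$ and using smooth dependence on $\varepsilon$, we find that, under $w^\circ$ and uniformly over $Q$,
$$\mathbf 1^\top\zeta(T)=1+\varepsilon\int_0^TJ_{e_0}+O(\varepsilon^2).$$
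The integral is taken along the solution of (6). Fix a small $\varepsilon$ of the opposite sign to this integral. Then every solution of (19) that starts in $Q$ stays positive on $[0,T]$ and satisfies
$$\mathbf 1^\top\zeta(T)<1,\qquad\frac{\zeta(T)}{\mathbf 1^\top\zeta(T)}\in\operatorname{int}Q.\tag{20}$$

*Step 2: The instance.* Let $\dot x_i=u_i$, $\gamma_j\equiv1$, $\rho_j^{\max}=2$, and
$$\rho_j(x)=\beta_j+\sum_{i\in I_j}\big(a_{ji}^\top x_i-\eta_j\|x_i\|^2\big),$$
where $\beta_j=1$ for $j\in S$ and $\beta_j=3/2$ otherwise.

Choose the numbers $\eta_j\in(0,1]$ successively, treating $j$ after all other members of $I_j$. This is possible by Assumption 2. Inductively, the constraints $1\le\rho_i\le2$ of the agents already treated confine their states to a bounded set. On that set, the terms of $\rho_j$ that do not involve $x_j$ are bounded in absolute value by a constant $M_j$ independent of $\eta_j$.

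Choose $\eta_j$ so that $\|a_{jj}\|^2/(4\eta_j)>2+M_j$. On the same set, $\nabla_j\rho_j=0$ then forces $\rho_j>2$, and the constraint $\rho_j\ge1$ bounds $x_j$. This continues the induction. Hence $K$ is compact, $\nabla_j\rho_j\ne0$ on $K$, and $\max\rho_j>2$.

*Step 3: One round.* Write $z_S=(z_j^+)_{j\in S}$, where $z_j^+=\rho_j-1$. Suppose that a round starts at time $t_0$ from a state $x^0$ with $z_S=\delta q$ and $q\in Q$. Rescale by
$$t=t_0+s\,\delta/\ell(\delta),\qquad x=x^0+\delta y,\qquad z_S=\delta\zeta .$$
With $\mu=\lambda/\ell(\delta)$, the closed loop becomes
$$\frac{dy_i}{ds}=p_i(\mu),\qquad\frac{d\zeta_k}{ds}=(R\mu)_k,\qquad w=w^\circ(s).$$
Regard $y$ and $\zeta$ as independent variables, computing $\lambda_j$ from $\delta\zeta_j$ for $j\in S$. As $(x^0,\delta)\to0$, the following limits hold uniformly on compact subsets of $\mathbb R^{2N}\times\mathbb R_{>0}^S$:

- $\nabla_i\rho_j\to a_{ji}$;
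- $\mu_j\to1/\zeta_j$ for $j\in S$, by (2);
- $\mu_j\to0$ for $j\notin S$, because $z_j^+\to1/2$.

The limit system is locally Lipschitz, and its $\zeta$-equation is (19). Its solutions from $(0,q)$, $q\in Q$, stay in one compact set on $[0,T]$. By Grönwall's inequality, the rescaled solutions converge to them uniformly.

By (20) and compactness, there are thus $\bar\delta\in(0,r_0]$, $\nu<1$ and $Y<\infty$ with the following property. If $\|x^0\|\le\bar\delta$ and $\delta\le\bar\delta$, the round is completed inside $\mathcal F$, with $\|x-x^0\|\le Y\delta$ throughout. It ends with $z_S=\delta'q'$, where $q'\in Q$ and $0<\delta'\le\nu\delta$.

*Step 4: Iteration.* The gradients $\nabla\rho_j(0)$, $j\in S$, are linearly independent, by (10) with $w=\mathbf 1$. Also $z_S(0)=0$. So there are states arbitrarily close to the origin with $z_S=\delta_0q$, where $q\in Q$ and $\delta_0>0$ is arbitrarily small. Choose one of them as $x(0)\in\mathcal F(0)$, with
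$$\delta_0\le\bar\delta,\qquad\|x(0)\|+\frac{Y\delta_0}{1-\nu}\le\bar\delta .$$
By induction, Step 3 applies to every round. At the start of round $n$ we have $m\le\mathbf 1^\top z_S=\delta_n$. ∎

**Proof of Theorem 15.** The cases are exclusive and exhaustive, since every member of $\mathcal W$ is a splice.

*Case (i).* Proposition 11 gives $m(t)\ge c_0\min\{m(0),r_*\}$ under every signal. The claim follows from (7) and (11).

*Case (ii), upper bound.* Apply Proposition 11 to each singleton $\{w\}\subset\mathcal W$, and use the smallest of the resulting constants $c_0$ and $r_*$. The margin cannot tend to zero on an interval of constancy. So the global contract holds under every switching signal.

Let $r_\tau=\frac12\sqrt{\tau\ln(1/\tau)}$. Take $\tau$ so small that $r_\tau\le\min\{\tau^{1/4},r_*,m(0)\}$. The function $r$ in (5) is at least $r_\tau$ after time $\tau$, whatever its positive initial value. Otherwise $r<r_\tau$ throughout, so
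$$\frac{d}{dt}r^2=2\ln(1/r)\ge\tfrac12\ln(1/\tau).$$
This would give $r^2\ge2r_\tau^2$ after time $\tau$, a contradiction.

Under dwell time $\tau$, we thus have $m\ge c_0r_\tau$ at time zero and at every switching instant. Applying (5) once more gives $m\ge c_0^2r_\tau$ at all times. By (7) and (11),
$$U(\tau)=O\big(\ell(c_0^2r_\tau)\big)=O\Big(\sqrt{\tau^{-1}\ln\tau^{-1}}\Big).$$
Since $U$ is nonincreasing, it is finite for every $\tau>0$.

*Case (ii), lower bound.* Take the instance given by Propositions 13 and 14. Let $T_0$ be the length of the shortest interval of constancy of $w^\circ$. The numbers $d_n=\delta_n^2/\ln(1/\delta_n)$ decrease to zero.

For $\tau\le T_0d_0$, let $n$ be the first index with $T_0d_n<\tau$. Play rounds $0,\dots,n-1$ and then hold the last pattern. This signal has dwell time $\tau$, and it brings the margin to at most $\delta_n\le r_0$. By (7) and (11), $U(\tau)\ge\ell(\delta_n)/(2c_1)$. Since $\delta_n^3\le d_n<\tau/T_0$,
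$$\ell(\delta_n)^2=\frac{\ln(1/\delta_n)}{d_n}\ge\frac{T_0}{3\tau}\ln\frac{T_0}{\tau}.$$
This is the required bound. The instance does not depend on $\tau$.

*Case (iii).* Apply Propositions 13 and 14 to $\{w\}$, so that the signal is constant. The rounds have finite total length $T\sum_nd_n$, and $m\le\delta_n\to0$ at their starting times. The maximal solution therefore ends in finite time. Its margin tends to zero, and its input is unbounded by (7) and (11). ∎

**Proof of Corollary 17.** For $w=0$, both sides of (4) vanish. For $w=c\mathbf 1$, they equal $c^{|C^+|}$ and $c^{|C^-|}$. This gives the first two rows.

On an alternating cycle, $C^+$ and $C^-$ have the same set of tails and the same set of heads. All mute-sender and deaf-receiver patterns are then balanced on it.

A cycle that is not alternating has a vertex that is the head of one of its edges and the tail of another. Making only this vertex mute, or only this vertex deaf, removes exactly one edge of the cycle and violates (4). So each of these two families consists of balanced patterns exactly when $\mathcal G$ is alternating. Likewise, all of $\{0,1\}^E$ is balanced exactly when $\mathcal G$ is a forest.

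The splices of $\{0,\mathbf 1\}$, and those of the mute-sender family, are precisely the mute-sender patterns. The splices of the deaf-receiver family, and those of $\{0,1\}^E$, are all of $\{0,1\}^E$. The remaining rows follow. ∎

**Proof of Corollary 18.** The clipped requests contribute to (1) a term that is bounded on $K$, uniformly over all signals. Absorb it into the drift and apply Proposition 11 with the single pattern $0$. That proof uses only a bound on the drift, so it gives a uniform positive margin. By (7), the gains are uniformly bounded, and hence so are the inputs. ∎
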